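# Efficient Inference for the Misspecified Covariate-adjusted Bradley–Terry Model with Any Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the overall strengths of $K$ players from $n$ pairwise comparisons. Strength is defined by projecting arbitrary context-dependent winning probabilities onto the Bradley–Terry model and averaging over a shifted covariate distribution. Existing theory for this estimand keeps $K$ fixed and observes every pair. We prove an expansion for a one-step estimator whose constants are free of $K$ and whose remainder improves on the known one even for fixed $K$. With a known pairing design, it yields valid confidence intervals when $n/K\to\infty$ arbitrarily slowly, so almost all pairs may be unobserved. For uniformly paired players from an exchangeable population, we determine the exact local asymptotic minimax variance for every limit of $n/K^2$ and construct estimators attaining it. In the presence of pair-specific effects, the classical semiparametric bound is attainable if and only if $n/K^2\to\infty$. With an unknown design, even consistency requires $n\ge K^{2-o(1)}$.

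## 1 Introduction

The Bradley–Terry (BT) model (Bradley and Terry, 1952) turns pairwise outcomes into one score per player, and it underlies current leaderboards for large language models. There, winning probabilities vary with the prompt, deployment prompts differ from those in the data, and preferences need not be transitive. Li and Li (2025) handle all three features by projecting onto the BT model at each covariate value and averaging over a target distribution. Their main result (their Theorem 5.1) establishes the efficiency of a one-step estimator with remainder of order
$$\|\hat m-m\|\,\big(\|\hat m-m\|+\|\hat w-w\|+\|\hat\pi-\pi\|+\|\hat\Lambda-\Lambda\|\big).\tag{1}$$
Here $m$ collects all pairwise regressions, $w$ is the density ratio, $\pi$ the propensity and $\Lambda$ a Jacobian. The number of players is fixed, and every pairwise regression must be learned faster than $n^{-1/4}$. Li and Li identify the need for a complete comparison graph as a limitation, and suggest studying a growing population of players under correct specification.

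Later work allows either misspecification or many players. Frauen et al. (2026) treat general smooth ranking scores for fixed $K$. Zhang et al. (2025) allow growing $K$ and distribution shift, but assume that the contextual BT model holds. Classical inference with many players also assumes the model (Simons and Yao, 1999; Gao et al., 2023). Without it, Shah and Wainwright (2018) recover rankings by counting wins, and Lee and Chen (2025) estimate approximately low-rank comparison matrices. To our knowledge, no efficiency theory covers the BT projection with many players.

Our problem is related to estimation with many small strata, where the usual efficiency bound can mislead (Robins and Ritov, 1997; Angrist and Hahn, 2004). The closest result is Zhang (2005, Theorem 2.3), which characterizes efficient estimation of a sum of latent variables by a minimum over unbiased statistics. Our bound for $n\asymp K^2$ has that form, and we adapt that paper's idea for our lower bound. Its general attainment theorem assumes an estimate of the optimal statistic. We construct one when the latent variables are functions and the opponents' types are unobserved.

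Our contributions are as follows. First, we extend the theorem of Li and Li to arbitrary $K$, with a remainder in which the error of $\hat m$ multiplies only the propensity error (Theorem 5.1). Second, we find and attain the exact efficiency bound throughout the range $n\gg K$ (Theorem 5.3). Finally, we show that sparse comparison graphs are usable only with information about the design (Theorem 5.4).

## 2 Problem formulation and estimand

We observe $n$ i.i.d. copies of $(X,A,Y)\sim P$. Here $X$ is a context, $A$ is a pair $e=(k,l)$ with $k<l$, and $Y=1$ if $k$ wins. Let
$$m_e(x)=P(Y=1\mid A=e,X=x),\qquad \pi_e(x)=P(A=e\mid X=x).$$
We also observe an independent sample of size $n_0$ from the target law $Q_X$, and put $w=dQ_X/dP_X$. The analyst chooses target pairing probabilities $\rho_e(x)$. Set $m_{lk}=1-m_{kl}$ and $\rho_{lk}=\rho_{kl}$.

Let $\sigma$ be the sigmoid, and define $\gamma_e\in\mathbb R^K$ by $\gamma_e^\top\theta=\theta_k-\theta_l$. By Proposition 2.1 of Li and Li, and under their identification assumptions, the Kullback–Leibler projection $\theta^*(x)$ solves
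$$\sum_e\rho_e(x)\{\sigma(\gamma_e^\top\theta^*(x))-m_e(x)\}\gamma_e=0.\tag{2}$$
We normalize by $\sum_k\theta_k^*=0$. After relabeling, each coordinate of their estimand is
$$\phi=\phi(m)=E_{Q_X}[v^\top\theta^*(X)],\qquad v=(-1,1,0,\dots,0)^\top .$$
All these objects may change with $n$. Write $N=2n/K$ for the mean number of comparisons per player, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P_X)$ norm.

**Assumption 2.1.** For a constant $C_0$ and all $x$:

(a) $\rho_e\le C_0K^{-2}$, and $\sum_e\rho_e(\gamma_e^\top f)^2\ge|f|^2/(C_0K)$ whenever $\sum_kf_k=0$;

(b) $\rho_e\le C_0\pi_e$ and $w\le C_0$;

(c) $\max_k|\theta^*_k|\le C_0$.

Uniform $\rho$ satisfies (a). For fixed $K$, (b) follows from the positivity and overlap conditions of Li and Li. Conditions (a) and (c) then amount to a bounded inverse Jacobian in (2), which their Taylor expansion uses implicitly.

## 3 One-step estimation through Borda scores

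Suppressing $x$, define
$$L(\theta)=\sum_e\rho_e\sigma'(\gamma_e^\top\theta)\gamma_e\gamma_e^\top,\qquad a_e(\theta)=\rho_e\gamma_e^\top L(\theta)^+v .$$
By (2), $a_e(\theta^*)$ is the derivative of $v^\top\theta^*$ in $m_e$. For any working array $\mu=(\mu_e(\cdot))$ with values in $[0,1]$, let
$$D_\mu=w\sum_{e:\rho_e>0}a_e(\theta^*)\Big\{\mu_e-\sigma(\gamma_e^\top\theta^*)+\frac{1\{A=e\}}{\pi_e}(Y-\mu_e)\Big\}.$$
This augmented inverse probability weighted function (Robins et al., 1994) has mean zero by (2). For $\mu=m$ it is the labeled-sample part of the efficient influence function of Li and Li.

Obtain $\hat D$ by substituting $(\hat w,\hat\theta,\hat m,\hat\pi)$ for $(w,\theta^*,\mu,\pi)$. These estimates are cross-fitted over two halves of both samples and satisfy $0\le\hat w\le C_0$, $|\hat\theta_k|\le C_0$, $0\le\hat m_e\le1$ and $\hat\pi_e>0$. With $\mathbb P_n$ and $\mathbb Q_{n_0}$ the empirical measures, set
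$$\hat\phi=\mathbb Q_{n_0}(v^\top\hat\theta)+\mathbb P_n\hat D,\qquad \hat\tau^2=\frac{\widehat{\mathrm{var}}(\hat D)}{n}+\frac{\widehat{\mathrm{var}}(v^\top\hat\theta)}{n_0}.\tag{3}$$

If $\hat\theta$ is the projection of $\hat m$, this is the estimator of Li and Li. It is better to fit the two separately, because (2) depends on $m$ only through the $K$ Borda scores
$$b_k=\rho_k^{-1}\sum_{l\ne k}\rho_{kl}m_{kl},\qquad \rho_k=\sum_{l\neq k}\rho_{kl}.$$
Each $b_k$ can be learned from all games of player $k$. Given estimates $\hat b_k$, and writing $\bar\theta=K^{-1}\sum_k\theta_k$, one may take
$$\hat\theta(x)=\operatorname*{argmin}_{\theta\in[-C_0,C_0]^K}\ \sum_{k<l}\rho_{kl}\log(e^{\theta_k}+e^{\theta_l})-\sum_k\rho_k\hat b_k\theta_k+\tfrac12\bar\theta^{\,2}.\tag{4}$$

## 4 Inference under a population of players

To discuss efficiency as $K$ grows, we use the general representation of an exchangeable array (Aldous, 1981).

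**Assumption 4.1.** We have $K\to\infty$, $N\to\infty$, $n_0/N\to\infty$ and $\lambda_K:=n/\binom K2\to\lambda\in[0,\infty]$. Both $\pi$ and $\rho$ are uniform. The laws $P_X,Q_X$ on $[0,1]^d$ are fixed, and $w$ is bounded. Finally,
$$m_{kl}(x)=M(\xi_k,\xi_l,\xi_{kl},x),$$
where the unobserved types $\xi_k$ and pair effects $\xi_{kl}=\xi_{lk}$ are i.i.d. uniform on $[0,1]$. The unknown measurable function $M$ takes values in $[2\epsilon,1-2\epsilon]$ for some $\epsilon>0$, and $M(s,s',s'',x)=1-M(s',s,s'',x)$.

We condition on $(\xi_1,\xi_2)$, and all statements hold for almost every value of this pair. The target remains $\phi(m)$ for the $K$ players actually drawn. The *star* is the set of pairs $(k,l)$ with $k\le2<l$, and $\sum_\star$ is the sum over it.

### 4.1 The information bound

Let $\bar M=\int M\,ds''$ and $\bar m_{kl}=\bar M(\xi_k,\xi_l,\cdot)$. Lemma B.1 provides a bounded solution $\vartheta$ of
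$$\int_0^1\big[\sigma\{\vartheta(s,x)-\vartheta(s',x)\}-\bar M(s,s',x)\big]ds'=0 .\tag{5}$$
For $k=1,2$, put $h_k(x)=\int\sigma'\{\vartheta(\xi_k,x)-\vartheta(s',x)\}ds'$ and $\alpha_k=w/h_k$. Define
$$V_{0,k}=E\!\int\alpha_k^2\,\bar m_{k3}(1-\bar m_{k3})\,dP_X,\qquad V_{\infty,k}=E\!\int\alpha_k^2\,m_{k3}(1-m_{k3})\,dP_X .$$

Now let $0<\lambda<\infty$. Let $\mathcal M$ be the set of measurable $q:[0,1]^d\to[\epsilon,1-\epsilon]$, and put $g_q(x,y)=q(x)^y\{1-q(x)\}^{1-y}$. The record $\eta$ of contexts and outcomes of one pair with winning probability $q$ is asymptotically a Poisson process with intensity $\lambda g_q(x,y)\,dP_X(x)$. Call its law $\mathsf P_q$. Then
$$S_k(\eta)=\sum_{(x,y)\in\eta}\alpha_k(x)y\quad\text{has mean}\quad u_k(q)=\lambda\int\alpha_kq\,dP_X .$$
With $\eta$ drawn from $\mathsf P_{m_{k3}}$, define
$$V_{\lambda,k}=\lambda^{-1}\min_T E\{T(\xi_3,\eta)-u_k(m_{k3})\}^2.\tag{6}$$
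The minimum is over square-integrable $T$ with $\mathsf E_qT(s,\cdot)=u_k(q)$ for all $q\in\mathcal M$ and almost every $s$. In every regime, set $V_\lambda=V_{\lambda,1}+V_{\lambda,2}$.

The variance bound of Li and Li, multiplied by $N$, converges to $V_\infty$; see (14) below. The gap
$$V_0-V_\infty=\sum_{k\le2}E\int\alpha_k^2(m_{k3}-\bar m_{k3})^2dP_X$$
measures the pair-specific effects.

**Proposition 4.2** (*Ordering of the bounds*). If $V_0=V_\infty$, then $V_\lambda$ is constant in $\lambda$. Otherwise $V_\infty<V_\lambda<V_0$ for all $0<\lambda<\infty$.

### 4.2 Improved efficiency through control variates

Suppose $\lambda<\infty$. For a dyadic partition of $[0,1]^d$ into cubes $B$, let $\eta_{By}$ count the points of $\eta$ in $B\times\{y\}$. For a multi-index $\mathbf i=(i_{By})$, and with $(\cdot)_i$ the falling factorial, define
$$U_{\mathbf i}=\prod_{B,y}(\eta_{By})_{i_{By}},\qquad Z_{B,\mathbf i}=U_{\mathbf i}\,\{\eta_{B0}+\eta_{B1}-i_{B0}-i_{B1}-\lambda_KP_X(B)\}.$$
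At Poisson rate $\lambda_K$, the mean of $U_{\mathbf i}$ is $\prod_{B,y}(\lambda_K\int_Bg_q(\cdot,y)\,dP_X)^{i_{By}}$. Hence $Z_{B,\mathbf i}$ has mean zero for every $q$.

Enumerate these statistics, over all dyadic partitions, as $U^{(1)},U^{(2)},\dots$ and $Z^{(1)},Z^{(2)},\dots$. When $\lambda=0$, keep only $|\mathbf i|=1$ in the first list and $\mathbf i=0$ in the second, where $|\mathbf i|=\sum i_{By}$.

Fix $J$ and put $Z=(Z^{(1)},\dots,Z^{(J)})^\top$. Form $\hat Z$ using the empirical frequencies of the cubes among all $n$ contexts. Form $\hat S_k$ using the cross-fitted weight $\hat\alpha_k=(K-1)\hat w/\sum_{l\ne k}\sigma'(\hat\theta_k-\hat\theta_l)$. Let $\eta_{kl}$ be the record of pair $(k,l)$.

1. **Cluster the opponents.** Keep the first $n'\sim\mathrm{Poisson}\big(\tfrac12\lambda_K\binom{K-2}2\big)$ comparisons among players $3,\dots,K$, or all of them if there are fewer. Let $H^{(j)}_{kl}$ be $U^{(j)}/(\lambda_K/2)^{|\mathbf i|}$, evaluated on the retained record of $k$ against $l$. Choose labels $\hat z(l)\in\{1,\dots,J\}$ and tables $\Gamma^{(j)}\in[0,1]^{J\times J}$ minimizing
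$$\sum_{j\le J}2^{-j}\sum_{k\ne l}\big(H^{(j)}_{kl}-\Gamma^{(j)}_{\hat z(k)\hat z(l)}\big)^2 .$$
2. **Regress within clusters.** For $k\le2$ and $z\le J$, let $\hat\beta_{kz}$ minimize
$$N^{-1}\sum_{l:\hat z(l)=z}\{\hat S_k(\eta_{kl})-\beta^\top\hat Z(\eta_{kl})\}^2+J^{-2}|\beta|^2 .$$
3. **Correct.** Let $\hat\phi^{(0)}$ be (3) with $\hat\pi=\pi$ and $\hat m\equiv0$. Evaluating each summand at $\eta_{kl}$, set
$$\hat\phi_J=\hat\phi^{(0)}-\frac1N\sum\nolimits_\star v_k\hat\beta_{k\hat z(l)}^\top\hat Z,\qquad \hat V_J=\frac1N\sum\nolimits_\star\Big\{(\hat S_k-\hat\beta_{k\hat z(l)}^\top\hat Z)^2-\hat S_k^2+\sum_{(x,y)\in\eta_{kl}}\hat\alpha_k(x)^2y\Big\}.$$

When $\lambda=\infty$, let $\hat\phi_J$ be (3) with $\hat\pi=\pi$, and put $\hat V_J=N\hat\tau^2$. On the star, take $\hat m_{kl}$ to be the pair's win frequency in each cube of side $2^{-J}$. Set it to zero in empty cubes and off the star.

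## 5 Theoretical guarantees

Let $\omega_e=\rho_e(1+K\,1\{e\text{ contains }1\text{ or }2\})$, so that $\sum_e\omega_e\le1+2C_0$. For an array $f$, put $\|f\|_\omega^2=E_P\sum_e\omega_e(X)f_e(X)^2$. Let $r_\theta,r_w,r_\pi,r_m,r_\mu$ be the orders in probability of, respectively,
$$\|(\gamma_e^\top(\hat\theta-\theta^*))_e\|_\omega,\quad\|\hat w-w\|,\quad\|\pi/\hat\pi-1\|_\omega,\quad\|\hat m-m\|_\omega,\quad\|\hat m-\mu\|_\omega .$$

**Theorem 5.1** (*Estimation of $\phi$ with any number of players*). Let Assumption 2.1 hold, and put $s_n^2=K/n+1/n_0$. For any working array $\mu$,
$$\hat\phi-\phi=\mathbb P_nD_\mu+(\mathbb Q_{n_0}-Q_X)v^\top\theta^*+O_p\big\{r_\theta^2+r_wr_\theta+r_\pi r_m+s_n(r_\theta+r_w+r_\pi+r_\mu)\big\},$$
with constants depending only on $C_0$. Suppose further that

- $s_n\to0$ and $r_\theta+r_w+r_\pi+r_\mu\to0$;
- $r_\theta^2+r_wr_\theta+r_\pi r_m=o(s_n)$;
- $\tau_n^2:=\mathrm{var}(D_\mu)/n+\mathrm{var}_{Q_X}(v^\top\theta^*)/n_0\gtrsim s_n^2$.

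Then $\hat\tau/\tau_n\to_p1$ and $(\hat\phi-\phi)/\hat\tau\to_d\mathrm N(0,1)$.

For fixed $K$ and $\mu=m$, this is the efficient expansion of each coordinate. If $\hat\theta$ is the projection of $\hat m$, Lemma A.2 and Jensen's inequality give $r_\theta\lesssim r_m$, which recovers the theorem of Li and Li. The term multiplied by $s_n$ is the cross-fitting term omitted from (1). With a separate $\hat\theta$ and known $\pi$, efficiency needs only consistency of $\hat m$, and validity does not need even that.

**Corollary 5.2** (*Sparse comparison graphs*). Let Assumption 2.1 hold with $\pi$ known, $N\to\infty$ and $n_0\to\infty$. Suppose the $b_k$ lie in a fixed Hölder ball of order $p>d/2$ on $[0,1]^d$, $r_w=O(N^{-1/4})$ and $\tau_n\gtrsim s_n$. Then there are estimators $\hat b_k$ for which (3)–(4), with $\hat\pi=\pi$ and any prespecified $\hat m=\mu$, satisfy $(\hat\phi-\phi)/\hat\tau\to_d\mathrm N(0,1)$.

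No smoothness or structure is imposed on the individual $m_{kl}$. Since $N$ may grow arbitrarily slowly, the observed graph may even be disconnected.

For the efficiency theorem, let $\mathcal N_K(c)$ consist of the random arrays $m'$, defined jointly with the $\xi$'s, that have entries in $\mathcal M$, agree with $m$ off the star, and satisfy
$$E\,K^{-1}\sum\nolimits_\star\|m'_{kl}-m_{kl}\|_\infty\le cN^{-1/2}.$$
Under $m'$, comparisons are sampled from $m'$ and the target is $\phi(m')$. Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Write
$$\bar\ell(V)=\int\ell\,d\mathrm N(0,V),\qquad \mathcal R_{K,c}(\tilde\phi)=\sup_{m'\in\mathcal N_K(c)}E\,\ell\big(\sqrt N\{\tilde\phi-\phi(m')\}\big).$$

**Theorem 5.3** (*Exact efficiency bound and its attainment*). Let Assumption 4.1 hold with any $\lambda\in[0,\infty]$.

(a) Every estimator sequence $\tilde\phi$, even one that uses $M$, $P_X$ and $Q_X$, satisfies
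$$\lim_{c\to\infty}\liminf_{K\to\infty}\mathcal R_{K,c}(\tilde\phi)\ge\bar\ell(V_\lambda).$$

(b) Fix $c$. Suppose $r_w\to0$ and $r_\theta^2+r_wr_\theta=o(N^{-1/2})$ uniformly over $\mathcal N_K(c)$. Then for every $J$, $(N/\hat V_J)^{1/2}\{\hat\phi_J-\phi(m')\}\to_d\mathrm N(0,1)$ uniformly over $\mathcal N_K(c)$, and
$$\limsup_{J\to\infty}\limsup_{K\to\infty}\mathcal R_{K,c}(\hat\phi_J)\le\bar\ell(V_\lambda).$$

The bound is therefore attained when $J$ grows slowly enough. The rate conditions hold, for example, if the functions $M(s,s',s'',\cdot)$ lie in a fixed Hölder ball of order $p>d/2$ and $r_w=O(N^{-1/4})$; see Appendix A. By Proposition 4.2, when $V_0>V_\infty$ the classical bound is attainable exactly when $n/K^2\to\infty$.

**Theorem 5.4** (*Unknown design*). Suppose there are no covariates and $\rho$ is uniform. Let $\mathcal P_K$ contain all laws with $\binom K2\pi_e\in[1/2,3/2]$ and $m_e\in[1/3,2/3]$. For each $\delta\in(0,1/2)$ there is $c_\delta>0$ such that
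$$\liminf_{K\to\infty}\ \inf_{\tilde\phi}\sup_{P\in\mathcal P_K}P(|\tilde\phi-\phi|\ge\varepsilon_K)\ge\tfrac12$$
in each of two cases: (a) $n\le K^{2-\delta}$ and $\varepsilon_K=c_\delta$; (b) $n\le c_\delta K^2\log K$ and $\varepsilon_K=K^{-\delta}$.

At $n=K^2$, for instance, the error is $O_p(K^{-1/2})$ with a known design, while no polynomial rate is possible with an unknown one.

## 6 Discussion and conclusion

With a known design, misspecification does not require a complete comparison graph. Its cost is a larger variance. A pair effect acts as noise when a pair meets at most once, can be removed when it meets many times, and can be partly removed in between. The bound $V_\lambda$ measures this exactly.

Theorem 5.1 covers general designs, but we have derived the exact bound only for uniform pairing. The clustering step is a combinatorial search, and we give no explicit growth rate for $J$. The intervals of Corollary 5.2 involve neither clustering nor $J$.

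## References

- Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.
- Angrist, J. and Hahn, J. (2004). When to control for covariates? Panel asymptotics for estimates of treatment effects. *Rev. Econ. Stat.* 86.
- Barbour, A. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- Bradley, R. and Terry, M. (1952). Rank analysis of incomplete block designs I. *Biometrika* 39.
- Carswell, B., MacCluer, B. and Schuster, A. (2003). Composition operators on the Fock space. *Acta Sci. Math. (Szeged)* 69.
- Frauen, D., Deviyani, A., van der Schaar, M. and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
- Gao, C., Lu, Y. and Zhou, H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
- Gao, C., Shen, Y. and Zhang, A. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.
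- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
- Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.
- Lee, S. M. and Chen, Y. (2025). Pairwise comparisons without stochastic transitivity. arXiv:2501.07437.
- Li, X. and Li, S. (2025). Efficient inference for covariate-adjusted Bradley–Terry model with covariate shift. arXiv:2503.18256.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Shah, N. and Wainwright, M. (2018). Simple, robust and optimal ranking from pairwise comparisons. *JMLR* 18.
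- Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.* 27.
- van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33.
- Zhang, Y., Belloni, A., Fang, E., Lu, J. and Xu, X. (2025). Fisher random walk: automatic debiasing contextual preference inference for large language model evaluation. arXiv:2509.05852.

## Appendix A. Proofs of Theorem 5.1 and Corollary 5.2

Implied constants in this appendix do not depend on $K$ or $n$. The first lemma is a version of the diagonal approximation of Simons and Yao (1999).

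**Lemma A.1.** Let $L=\sum_ec_e\gamma_e\gamma_e^\top$ with $c_e\asymp\rho_e$, and put $d_k=L_{kk}$. Then $d_k\asymp1/K$ and, for $e=(k,l)$,
$$\gamma_e^\top L^+v=v_k/d_k-v_l/d_l+O(1).$$
In particular, $|a_e(\theta)|\lesssim\omega_e$ on $[-C_0,C_0]^K$.

*Proof.* Assumption 2.1(a) gives $d_k\asymp1/K$ and $\|L^+\|_{\rm op}\lesssim K$. Put $f^0_k=v_k/d_k$. The vector $v'=v-Lf^0$ sums to zero and has entries $\sum_{l\ne k}c_{kl}f^0_l=O(1/K)$. So $f=L^+v'$ satisfies $|f|\lesssim\sqrt K$, and hence $\sum_l|f_l|\lesssim K$. It follows that $d_kf_k=v_k'+\sum_{l\ne k}c_{kl}f_l=O(1/K)$, that is, $f_k=O(1)$. Finally, $L^+v$ and $f^0+f$ differ by a constant vector. ∎

**Lemma A.2.** The minimizer (4) satisfies $|\hat\theta-\theta^*|\lesssim|\hat b-b|$ and
$$|\hat\theta_k-\theta_k^*|\lesssim|\hat b_k-b_k|+K^{-1/2}|\hat b-b| .$$
If $\hat b$ is the Borda vector of the BT model with a centered parameter $\theta'\in[-C_0,C_0]^K$, then $\hat\theta=\theta'$.

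*Proof.* Let $\Delta=\hat\theta-\theta^*$. By (2) and the mean value theorem, the $k$th partial derivative of the objective at $\hat\theta$ is
$$(L\Delta)_k+\bar\Delta/K-\rho_k(\hat b_k-b_k),$$
where $L$ is as in Lemma A.1 and $\rho_k\asymp1/K$. By optimality on a box, its product with $\Delta_k$ is nonpositive. Summing over $k$ and using $\Delta^\top L\Delta+\bar\Delta^2\gtrsim|\Delta|^2/K$ gives the first bound. The $k$th inequality alone gives
$$d_k|\Delta_k|\le\sum_{l\ne k}c_{kl}|\Delta_l|+|\bar\Delta|/K+\rho_k|\hat b_k-b_k|,$$
which yields the second. For the last claim, the objective is strictly convex and its gradient vanishes at $\theta'$. ∎

**Proof of Theorem 5.1.** Condition on one training half. Write $\Delta=\hat\theta-\theta^*$, $a_e=a_e(\theta^*)$ and $\sigma_e=\sigma(\gamma_e^\top\theta^*)$, and use hats for values at $\hat\theta$.

*Bias.* Since $\hat a_e/\rho_e$ is linear in $\gamma_e$, equation (2) gives the exact identity $\sum_e\hat a_e(m_e-\sigma_e)=0$. The definition of $\hat a_e$ gives $\sum_e\hat a_e\hat\sigma_e'\gamma_e^\top\Delta=v^\top\Delta$, so $\|v^\top\Delta\|=O_p(r_\theta)$ by Lemma A.1. Taylor's theorem now yields
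$$\sum_e\hat a_e(m_e-\hat\sigma_e)=-v^\top\Delta+O\Big(\sum_e\omega_e(\gamma_e^\top\Delta)^2\Big).$$
Therefore
$$Q_Xv^\top\hat\theta+P\hat D-\phi=P\{(w-\hat w)v^\top\Delta\}+P\Big\{\hat w\sum_e\hat a_e\Big(\frac{\pi_e}{\hat\pi_e}-1\Big)(m_e-\hat m_e)\Big\}+O_p(r_\theta^2).$$
By Cauchy–Schwarz, this is $O_p(r_wr_\theta+r_\pi r_m+r_\theta^2)$.

*Fluctuation.* Let $f=L(\theta^*)^+v$ and $\hat f=L(\hat\theta)^+v$. Multiply $L(\hat\theta)(\hat f-f)=\{L(\theta^*)-L(\hat\theta)\}f$ by $(\hat f-f)^\top$ and apply Cauchy–Schwarz. Since $\omega_e^2/\rho_e\le2K\omega_e$,
$$\sum_e\frac{(\hat a_e-a_e)^2}{\rho_e}\lesssim\sum_e\frac{a_e^2}{\rho_e}(\gamma_e^\top\Delta)^2\lesssim K\sum_e\omega_e(\gamma_e^\top\Delta)^2 .$$
The left side also bounds $(\sum_e|\hat a_e-a_e|)^2$, because $\sum_e\rho_e=1$. Write $1/\hat\pi_e=\{1+(\pi_e/\hat\pi_e-1)\}/\pi_e$, use $1/\pi_e\le C_0/\rho_e$, and replace the remaining nuisances one at a time. This gives
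$$E\{(\hat D-D_\mu)^2\mid X\}\lesssim K\sum_e\omega_e\big\{(\gamma_e^\top\Delta)^2+(\hat w-w)^2+(\pi_e/\hat\pi_e-1)^2+(\hat m_e-\mu_e)^2\big\}.\tag{7}$$
Apply Chebyshev's inequality to $(\mathbb P_n-P)(\hat D-D_\mu)$ and $(\mathbb Q_{n_0}-Q_X)v^\top\Delta$ on each half. Together with the bias bound, this proves the expansion.

*Normality.* Lemma A.1 gives $|D_\mu|\lesssim K$ and $PD_\mu^2\lesssim K$. Each summand of the linear term is thus $O(s_n^2)=o(\tau_n)$, so Lindeberg's condition holds. Also $\mathrm{var}(\mathbb P_nD_\mu^2)\lesssim K^3/n=o(K^2)$. With (7), this shows that the two sample variances in (3) have errors $o_p(K)$ and $o_p(1)$. Hence $\hat\tau^2-\tau_n^2=o_p(s_n^2)$. ∎

**Proof of Corollary 5.2.** Retain each training comparison with probability $\rho_A/(C_0\pi_A)$. The number of retained games of player $k$ is binomial with mean $\asymp N$. Given that number, the games are i.i.d., their covariate density relative to $P_X$ is $\asymp1$, and the win indicator has regression function $b_k$.

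We use Theorem 11.3 of Györfi et al. (2002). For $n_1$ i.i.d. bounded responses, truncated least squares over a linear space of dimension $R$ has $L^2$ risk at most $CR(1+\log n_1)/n_1$ plus eight times the squared approximation error. Piecewise polynomials therefore give
$$\max_kE\|\hat b_k-b_k\|^2\lesssim(\log N/N)^{2p/(2p+d)}=o(N^{-1/2}).$$
Since $\sum_e\omega_e(\gamma_e^\top\Delta)^2\lesssim\Delta_1^2+\Delta_2^2+|\Delta|^2/K$, Lemma A.2 gives $r_\theta=o(N^{-1/4})$. Theorem 5.1 applies with $r_\pi=r_\mu=0$. ∎

A perturbation in $\mathcal N_K(c)$ moves all Borda scores by $O_p(N^{-1/2})$ in supremum norm. It adds only $O_p(1/N)$ to the squared approximation errors above, which proves the claim following Theorem 5.3.

## Appendix B. Auxiliary results for the population model

Call $m'$ *admissible* if it has entries in $\mathcal M$, agrees with $m$ off the star, and satisfies $\|K^{-1}\sum_{l\ge3}(m'_{kl}-m_{kl})\|\to_p0$ for $k=1,2$. Sequences from $\mathcal N_K(c)$ are admissible. So is the array $m^\circ$ obtained by putting $\bar m_{kl}$ on the star.

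**Lemma B.1.** Under Assumption 4.1:

(i) Arrays with entries in $\mathcal M$ have projections bounded by a constant depending only on $\epsilon$.

(ii) Equation (5) has a bounded solution almost everywhere.

(iii) If $m'$ is admissible with projection $\theta'$, then $h_k':=(K-1)^{-1}\sum_{l\ne k}\sigma'(\theta_k'-\theta_l')$ satisfies $\|h_k'-h_k\|\to_p0$ for $k=1,2$.

(iv) If $m',m''$ are admissible and $\delta_k=(K-1)^{-1}\sum_{l\ge3}(m'_{kl}-m''_{kl})$, then
$$\phi(m')-\phi(m'')=\sum_{k\le2}v_k\!\int\!\alpha_k\delta_k\,dP_X+o_p(\|\delta_1\|+\|\delta_2\|)+O\Big(K^{-2}\sum\nolimits_\star\|m'_e-m''_e\|_\infty\Big).$$

*Proof.* (i) The cross-entropy of pair $(k,l)$ is at least $\epsilon|\theta_k-\theta_l|$. So the projection exists, and comparison with $\theta=0$ bounds the average of $|\theta_k-\theta_l|$ by $(\log2)/\epsilon$. For the strongest player $k$, (2) shows that the average of $\sigma(\theta_l-\theta_k)$ is at least $\epsilon$. Hence at least $\epsilon K/2$ players lie within $\log(2/\epsilon)$ of the maximum. The same holds for the minimum. Counting pairs between these two groups bounds the range by $2\log(2/\epsilon)+2(\log2)/\epsilon^3$.

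(ii) Let $\bar M_j$ be the average of $\bar M$ over a $2^j\times2^j$ grid of types. The projection of the resulting $2^j$-player array is a bounded step function $\vartheta_j$ that solves (5) for $\bar M_j$. Lemma A.2 on the finer grid gives $\|\vartheta_j-\vartheta_{j'}\|_{L^2}\lesssim\|\bar M_j-\bar M_{j'}\|_{L^2}$. The $L^2$ limit therefore exists and solves (5).

(iii) Let $b^\circ$ be the Borda vector of the BT model with strengths $\vartheta(\xi_k,x)$. Given $\xi_k$, all but at most two terms of the average $b_k-b^\circ_k$ are independent and, by (5), centered. So $E\|b_k-b_k^\circ\|^2\lesssim1/K$. Passing to $m'$ changes $b_1,b_2$ by $o_p(1)$ in norm, and the other scores by $O(1/K)$. Lemma A.2 lets us replace $\theta_k'-\theta_l'$ by $\vartheta(\xi_k,\cdot)-\vartheta(\xi_l,\cdot)$ in $h_k'$, and the law of large numbers finishes the proof.

(iv) On the star, Lemma A.1 gives
$$a_{kl}(\theta')=\frac{v_k}{(K-1)h_k'}+O(K^{-2}).\tag{8}$$
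Integrate this derivative along the segment from $m''$ to $m'$, and then against $Q_X$. Every array on the segment is admissible, so (iii), bounded convergence and Cauchy–Schwarz give the claim. ∎

The next lemma shows that our control variates span all unbiased estimators of zero. The difficulty is that $\mathsf P_q/\mathsf P_{q'}$ is unbounded, so a chaos expansion at one $q$ need not converge at another. We overcome it by dilation, using a dimension-free form of a bound of Carswell et al. (2003).

**Lemma B.2** (*Completeness*). Let $\lambda_K=\lambda\in(0,\infty)$. Let $m$ be any random element of $\mathcal M$, and draw $\eta$ from $\mathsf P_m$. If $ET(\eta)^2<\infty$ and $\mathsf E_qT=0$ for all $q\in\mathcal M$, then $T$ lies in the closed linear span of the $Z^{(j)}$ in $L^2$.

*Proof.* Let $\nu=\lambda P_X\otimes(\text{counting measure on }\{0,1\})$. For complex $g\in L^2(\nu)$, define the transform
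$$F(g)=e^{-\int g\,d\nu}\sum_{r\ge0}\frac1{r!}\int T(\{o_1,\dots,o_r\})\prod_ig(o_i)\,d\nu^r .$$
It determines $T$, does not involve $q$, and satisfies $F(g_q)=\mathsf E_qT$.

By the Poisson chaos expansion (Last and Penrose, 2011), the transform is an isometry from $L^2(\mathsf P_q)$ onto the space $\mathcal F_q$ of functions
$$\sum_r\int f_r\,(g-g_q)^{\otimes r}d\nu^r,\quad\text{with squared norm}\quad\sum_rr!\int|f_r|^2g_q^{\otimes r}d\nu^r<\infty,$$
where the $f_r$ are symmetric. Its reproducing kernel is $\exp\langle g-g_q,g'-g_q\rangle$, where $\langle f,f'\rangle=\int f\bar f'/g_q\,d\nu$. Squared norms under the mixture equal $E\|\cdot\|^2_{\mathcal F_m}$.

*Dilation.* For complex $|t|<1$, let $F^t(g)=F(g_{1/2}+t(g-g_{1/2}))$. In the coordinate $f=g-g_q$, this is composition with $f\mapsto tf+b$, where $b=(1-t)(g_{1/2}-g_q)$. With $b'=\bar tb/(1-|t|^2)$,
$$\langle f,f'\rangle+\frac{\langle b,b\rangle}{1-|t|^2}=\langle tf+b,tf'+b\rangle+(1-|t|^2)\langle f-b',f'-b'\rangle .$$
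Both kernels on the right are positive semidefinite. By the Schur product theorem, so is
$$e^{\langle b,b\rangle/(1-|t|^2)}e^{\langle f,f'\rangle}-e^{\langle tf+b,tf'+b\rangle}.$$
This bounds the adjoint of the composition on the span of the kernel functions. Since $\langle b,b\rangle\le|1-t|^2\lambda/\epsilon$, we obtain
$$\|F^t\|^2_{\mathcal F_q}\le\exp\Big\{\frac{\lambda|1-t|^2}{\epsilon(1-|t|^2)}\Big\}\|F\|^2_{\mathcal F_q}\tag{9}$$
whenever $F\in\mathcal F_q$, which holds for almost every value $q$ of $m$.

As real $t\uparrow1$, the factor in (9) tends to one and $F^t\to F$ pointwise. Hence $F^t\to F$ in $\mathcal F_q$. Moreover, $t\mapsto F^t$ is locally bounded and pointwise holomorphic. So $F^t=\sum_rt^rF_r$ in norm, where $F_r$ is the $r$-homogeneous part of $F$ about $g_{1/2}$. By (9) and Cauchy's estimates, both limits are dominated by multiples of $\|F\|_{\mathcal F_q}$ that do not depend on $q$. They therefore hold in the mixture norm, and it suffices to approximate each $F_r$.

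*Discretization.* The top-degree term of $F_r\in\mathcal F_q$ about $g_q$ shows that $F_r(g)=\int f\,(g-g_{1/2})^{\otimes r}d\nu^r$ for a symmetric $f\in L^2(\nu^r)$. By the binomial theorem, any function of this form has $\mathcal F_q$ norm at most $C_r\|f\|_{L^2}$, uniformly in $q$. Hence $F_r(\Pi g)\to F_r(g)$ in the mixture norm, where $\Pi$ averages in $x$ over increasingly fine dyadic cubes.

Since $\mathcal M$ is convex and contains $1/2$, we have $F^t(g_q)=0$ for $0\le t<1$. So $F_r(g_q)=0$ for all $q\in\mathcal M$. Discard null cubes. Then $F_r(\Pi g)$ is a polynomial in the variables $x_{By}=\lambda\int_Bg(\cdot,y)\,dP_X$ that vanishes on an open subset of the affine space
$$\{x_{B0}+x_{B1}=\lambda P_X(B)\text{ for all }B\}.$$
It is therefore a linear combination of the polynomials $\{x_{B0}+x_{B1}-\lambda P_X(B)\}\prod x_{B'y}^{i_{B'y}}$. These are the transforms of the $Z_{B,\mathbf i}$. ∎

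Let $R_j(s,s')\in[0,1]$ be the mean of $H^{(j)}_{kl}$ given $(\xi_k,\xi_l)=(s,s')$, when all $n'$ comparisons are available. It does not depend on $K$. The first half of the next proof follows least-squares graphon estimation (Gao et al., 2015).

**Lemma B.3** (*Clustering*). Let $e_j(s)$ be the mean squared deviation of the values $R_j(s,\xi_l)$, $l\ge3$, from their cluster means. For every $j$ and almost every $s$, $\lim_J\limsup_KE\,e_j(s)=0$.

*Proof.* All $n'$ comparisons are available with probability tending to one. We may therefore treat the retained records as independent Poisson processes. Given the types, the entries $W_{kl}=H_{kl}^{(j)}-R_j(\xi_k,\xi_l)$ are centered, have variance $O(1/\lambda_K)$, and are independent within each triangle of the matrix. For either triangle, symmetrization and contraction with Rademacher signs $\varepsilon_k$ give
$$E\max_{I,I'}\Big|\sum_{I\times I'}W_{kl}\Big|\le\max_{I'}\sum_kE\Big|\sum_{l\in I'}W_{kl}\Big|+2\sum_lE\Big|\sum_k\varepsilon_kW_{kl}\Big|\lesssim\frac{K^{3/2}}{\sqrt{\lambda_K}}=o(K^2).$$

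Each candidate matrix is a combination of $J^2$ rectangles with coefficients in $[0,1]$. Compare the minimizer with the candidate that splits the types into $J$ equal intervals. The least-squares inequality yields
$$\limsup_KE\sum_{j\le J}\frac{2^{-j}}{K^2}\sum_{k,l}\big\{\Gamma^{(j)}_{\hat z(k)\hat z(l)}-R_j(\xi_k,\xi_l)\big\}^2\le\delta_J:=\sum_j2^{-j}\|R_j-R_{j,J}\|^2_{L^2}.$$
Here $R_{j,J}$ is the average of $R_j$ over the $J\times J$ grid, so $\delta_J\to0$.

By separability of $L^2[0,1]$, for almost every $s$ the set $I_\delta=\{s':\|R_j(s,\cdot)-R_j(s',\cdot)\|_{L^2}<\delta\}$ has positive measure $|I_\delta|$ for all $\delta>0$. Every fitted row is constant on clusters, so $e_j(s)$ is at most the mean squared distance from $(R_j(s,\xi_l))_l$ to any fitted row. Averaging over the rows $k$ with $\xi_k\in I_\delta$ gives, for $J\ge j$,
$$\limsup_KE\,e_j(s)\le2\delta^2+2^{j+1}\delta_J/|I_\delta| .$$
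Let $J\to\infty$ and then $\delta\to0$. ∎

## Appendix C. Proofs of Proposition 4.2 and Theorem 5.3

For fixed $k$ and $0<\lambda<\infty$, abbreviate $(\xi_3,m_{k3},\bar m_{k3})$ to $(\xi,m,\bar m)$ and put $O=(\xi,\eta)$. Let $\mathsf L_q(O)$ be the density of $\mathsf P_q$ relative to the law of $\eta$ given $\xi$. If $\eta$ has $|\eta|$ points, then $\mathsf L_q\le\epsilon^{-|\eta|}$, which has all moments. Consequently, the constraints in (6) are continuous in $T$ and $q$, may be checked on a countable dense set of $q$, and may be differentiated in $q$. In particular, the minimum is attained.

**Proof of Proposition 4.2.** Drop the index $k$. Let $W_q=\sum_\eta\alpha(x)\{y-q(x)\}$. Differentiating the constraint in the direction $\alpha q(1-q)$ gives $\mathsf E_qTW_q=\mathsf E_qW_q^2$. Thus
$$\mathrm{var}_qT=\lambda\int\alpha^2q(1-q)\,dP_X+\mathsf E_q\{T-u(q)-W_q\}^2.\tag{10}$$
This shows $V_{\lambda,k}\ge V_{\infty,k}$. Equality forces $T=u(m)+W_m$ almost surely. The event $|\eta|=0$ then shows that $u(m)$ is a function of $\xi$, and the event $|\eta|=1$ shows the same for $\alpha m$. So equality implies $V_{0,k}=V_{\infty,k}$.

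The feasible statistic $T_0=u(\bar m)+W_{\bar m}$ has value $V_{0,k}$, so $V_{\lambda,k}\le V_{0,k}$. Let $\Sigma(x,x')=\mathrm{cov}\{m(x),m(x')\mid\xi\}$ and
$$T_1=\sum_j\{y_j-\bar m(x_j)\}\Big\{\sum_{i\ne j}\alpha(x_i)\Sigma(x_i,x_j)-\lambda\int\alpha(x)\Sigma(x,x_j)\,dP_X(x)\Big\}.$$
The Poisson moment formulas give $\mathsf E_qT_1=0$ for every $q$, and
$$E\{T_0-u(m)\}T_1=\lambda^2E\iint\alpha(x)^2\Sigma(x,x')^2\,dP_X(x)\,dP_X(x').$$
This is positive unless the conditional covariance operator of $\alpha m$ vanishes, that is, unless $V_{0,k}=V_{\infty,k}$. When it is positive, subtracting a small multiple of $T_1$ strictly improves $T_0$. Summing over $k$ proves the proposition. ∎

**Poisson coupling.** The number of star comparisons is binomial with success probability at most $4/K$. Its total variation distance to the Poisson law with the same mean is at most $4/K$ (Barbour and Hall, 1984). Generate the comparisons among players $3,\dots,K$ from a separate i.i.d. sequence. At a cost $o(1)$ in probability, we may then assume that, given the array, the star records are independent Poisson processes of rate $\lambda_K$, independent of the clusters.

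**Proof of Theorem 5.3(a).** We use the Hájek–Le Cam theorem (van der Vaart, 1998, Chapters 8–9) in the following form. Suppose experiments indexed by $|t|\le t_0$ converge to a Gaussian shift with information $I>0$. Then the asymptotic maximum risk for estimating $\kappa t$, taken over finite sets of $t$, is at least the minimax risk of the limit experiment. That risk tends to $\bar\ell(\kappa^2/I)$ as $t_0\to\infty$.

Disclose all types and all entries off the star. This can only lower the minimax risk, and it makes $\phi(m^\circ)$ known. Only the star records remain informative.

*Case $\lambda=\infty$.* Disclose $m$ as well. On the star, put
$$m'_{kl}=m_{kl}+tN^{-1/2}v_k\alpha_km_{kl}(1-m_{kl}).$$
This lies in $\mathcal N_K(c)$ for large $c$ and $K$. Given the pairs and contexts, the outcomes are independent Bernoulli variables with means bounded away from 0 and 1. A second-order expansion gives local asymptotic normality with information $V_\infty$. Lemma B.1(iv) gives $\sqrt N\{\phi(m')-\phi(m)\}\to_ptV_\infty$, and the bound follows.

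*Case $\lambda=0$.* Use the shift $tN^{-1/2}v_k\alpha_k\bar m_{kl}(1-\bar m_{kl})$ instead. Disclose the unperturbed $m_{kl}$ only for star pairs compared at least twice. These pairs account for $O_p(N\lambda_K)=o_p(N)$ comparisons. Conditionally, the outcomes are again independent Bernoulli variables, and those of the other pairs have unperturbed mean $\bar m_{kl}$. The information is therefore $V_0$. Lemma B.1(iv) gives $\sqrt N\{\phi(m')-\phi(m^\circ)\}\to_ptV_0$, because the pair effects contribute $O_p(\sqrt{N/K})=o_p(1)$.

*Case $0<\lambda<\infty$.* For each $k$, let $\bar u_k=E\{u_k(m)\mid O\}$ and $\varsigma_k^2=E\{u_k(m)-\bar u_k\}^2$. Let $\mathcal S_k$ be the span of the functions $f(\xi)\mathsf L_q$ with $f$ bounded and $q\in\mathcal M$. A statistic $T$ is feasible in (6) exactly when $T-S_k\perp\mathcal S_k$. Orthogonal projection gives
$$\lambda V_{\lambda,k}=\varsigma_k^2+\sup_{\zeta\in\mathcal S_k\setminus\{0\}}\frac{\{E(S_k-\bar u_k)\zeta\}^2}{E\zeta^2}.$$

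Since $E(S_k-\bar u_k\mid\xi)=0$, centering $\zeta$ given $\xi$ cannot decrease this ratio. Given $\delta>0$, we can therefore choose and scale finite sums $\zeta_k=\sum_jf_{kj}(\xi)(\mathsf L_{q_{kj}}-1)$, with $|f_{kj}|\le1$, so that
$$\frac{\varsigma_1^2+\varsigma_2^2+\kappa^2/I}{\lambda}\ge V_\lambda-\delta,\qquad\kappa=\sum_kv_kE(S_k-\bar u_k)\zeta_k,\quad I=\sum_kE\zeta_k^2>0 .\tag{11}$$

Independently over the star, replace $m_{kl}$ by $q_{kj}$ with probability $\{t_0+tf_{kj}(\xi_l)\}/\sqrt K$. For $|t|\le t_0$, the resulting $m'$ lies in $\mathcal N_K(c)$ when $c$ and $K$ are large. The density of one record relative to its unperturbed law is
$$\mathsf D_t=1+K^{-1/2}(t_0\zeta_k^\circ+t\zeta_k),\qquad\zeta_k^\circ=\sum_j(\mathsf L_{q_{kj}}-1).$$
The scores are centered given the types, the records are conditionally independent, and all moments converge as $\lambda_K\to\lambda$. So the experiments converge to a Gaussian shift in $t$ with information $I$.

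By Bayes' formula, the posterior mean $\bar u_{k,t}$ of $u_k(m'_{kl})$ satisfies
$$\sqrt K(\bar u_{k,t}-\bar u_k)=\mathsf D_t^{-1}\sum_j(t_0+tf_{kj})\{u_k(q_{kj})-\bar u_k\}\mathsf L_{q_{kj}} .$$
Eventually $\mathsf D_t\ge1/2$, so the right side has bounded variance under $t$. Its mean converges to a constant free of $t$ plus $tE(S_k-\bar u_k)\zeta_k$. Apply Lemma B.1(iv) with $m''=m^\circ$, for which $\|\delta_k\|=O_p(K^{-1/2})$. With the law of large numbers, this gives
$$\sqrt N\phi(m')=\Xi_K+\frac{\kappa t}{\sqrt\lambda}+\frac1{\sqrt{\lambda K}}\sum\nolimits_\star v_k\{u_k(m'_{kl})-\bar u_{k,t}(\xi_l,\eta_{kl})\}+o_p(1),$$
where $\Xi_K$ is a function of the observed and disclosed variables that does not involve $t$.

Given those variables, the terms of the sum are independent, bounded and centered. The normalized sum thus converges conditionally to $G\sim\mathrm N(0,(\varsigma_1^2+\varsigma_2^2)/\lambda)$. Since $\ell$ is uniformly continuous, the risk of $\tilde\phi$ equals
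$$E_t\,\ell_1\big(\sqrt N\tilde\phi-\Xi_K-\kappa t/\sqrt\lambda\big)+o(1),\qquad\ell_1(z)=E\ell(z-G).$$
By Anderson's lemma, $\ell_1$ is a loss of the same type as $\ell$. The Hájek–Le Cam theorem and (11) give the lower bound $\bar\ell(V_\lambda-\delta)$. Let $\delta\to0$. ∎

**Proof of Theorem 5.3(b).** Fix any sequence $m'\in\mathcal N_K(c)$. By Lemma B.1(i), Theorem 5.1 applies conditionally on $m'$. Its unlabeled-sample term is $o_p(N^{-1/2})$.

By Lemma A.1, $a_e/\pi_e=O(1)$ off the star, except that it is $O(K)$ for the pair $(1,2)$, which has probability $O(K^{-2})$. With (8) and Lemma B.1(iii), this gives
$$P\Big[D_\mu-\frac K2\sum\nolimits_\star v_k\alpha_k(X)1\{A=(k,l)\}\{Y-\mu_{kl}(X)\}\Big]^2=o_p(K).\tag{12}$$

We shall show that $\sqrt N\{\hat\phi_J-\phi(m')\}$ is conditionally asymptotically normal with a variance $V_{K,J}$ that, for fixed $J$, stays away from $0$ and $\infty$ and satisfies
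$$\hat V_J-V_{K,J}\to_p0,\qquad\lim_J\limsup_KE(V_{K,J}-V_\lambda)_+=0.\tag{13}$$
Both assertions then follow, since $\bar\ell$ is bounded, continuous and nondecreasing.

*Case $\lambda=\infty$.* Let $\mu_{kl}$ be the cube-wise average of $m'_{kl}$ on the star, and zero elsewhere. Then $r_\mu^2\lesssim2^{Jd}/\lambda_K\to0$. By (12),
$$V_{K,J}:=N\tau_n^2=\frac1{K-1}\sum\nolimits_\star\int\alpha_k^2\{m'_{kl}(1-m'_{kl})+(m'_{kl}-\mu_{kl})^2\}\,dP_X+o_p(1).\tag{14}$$
The first part tends to $V_\infty$. The second vanishes as $K\to\infty$ and then $J\to\infty$, by martingale convergence. Theorem 5.1 completes this case.

*Case $\lambda<\infty$: normality.* Theorem 5.1 and (12) with $\mu=0$ give
$$\sqrt N\{\hat\phi^{(0)}-\phi(m')\}=N^{-1/2}\sum\nolimits_\star v_k\{S_k(\eta_{kl})-\mathsf E_{m'_{kl}}S_k\}+o_p(1),$$
where Poisson expectations now use the rate $\lambda_K$. Fix $J$. The second and fourth moments of $S_k$ and $Z$ are $O(\lambda_K)$, and $N=(K-1)\lambda_K$.

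We first remove the estimated quantities. The cube frequencies have error $O_p(n^{-1/2})$, so $N^{-1/2}\sum_\star|\hat Z-Z|=O_p(\sqrt{N/n})=o_p(1)$. The weights $\hat\alpha_k$ are bounded, cross-fitted and $L^2$-consistent. By Cauchy–Schwarz,
$$\frac1N\sum\nolimits_\star(\hat S_k-S_k)^2\le\Big(\frac1N\sum\nolimits_\star|\eta_{kl}|^3\Big)^{1/2}\Big(\frac1N\sum\nolimits_\star\sum_{\eta_{kl}}(\hat\alpha_k-\alpha_k)^4\Big)^{1/2}=o_p(1).$$

Condition on the array and the clusters. By Chebyshev's inequality, the coefficients of each ridge objective differ by $o_p(1)$ from the expectations of their versions without hats. Put
$$\Psi_K(q,\beta)=\lambda_K^{-1}\mathrm{var}_q(S_k-\beta^\top Z),$$
suppressing $k$. Since $\mathsf E_qZ=0$, we obtain $\hat\beta_{kz}=\beta_{kz}+o_p(1)$, where $\beta_{kz}$ is bounded and minimizes
$$(K-1)^{-1}\sum_{l:\hat z(l)=z}\Psi_K(m'_{kl},\beta)+J^{-2}|\beta|^2.\tag{15}$$
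The cluster sums of $Z$ are $O_p(\sqrt N)$. Therefore
$$\sqrt N\{\hat\phi_J-\phi(m')\}=N^{-1/2}\sum\nolimits_\star v_k\{S_k-\beta_{k\hat z(l)}^\top Z-\mathsf E_{m'_{kl}}S_k\}+o_p(1).$$

These terms are conditionally independent and centered, with total variance
$$V_{K,J}=(K-1)^{-1}\sum\nolimits_\star\Psi_K(m'_{kl},\beta_{k\hat z(l)}).$$
It is bounded above by comparison with $\beta=0$, and below by (10). The normalized fourth moments sum to $O(1/N)$, so Lyapunov's theorem applies. Finally, $S_k^2-\sum_\eta\alpha_k^2y$ is unbiased for $(\mathsf E_qS_k)^2$. The same moment bounds thus give $\hat V_J-V_{K,J}\to_p0$.

*Case $\lambda<\infty$: optimality.* For a fixed number of controls, $\Psi_K$ is a polynomial in $\lambda_K$, in $\beta$, and in finitely many integrals of $g_q$ against bounded functions. For bounded $\beta$, it therefore converges uniformly to a function $\Psi$ that is Lipschitz in $(q,\beta)$. Let $\bar\Psi(s,\beta)=E\{\Psi(m_{k3},\beta)\mid\xi_3=s\}$. We claim that
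$$\int_0^1\inf_\beta\bar\Psi(s,\beta)\,ds\le V_{\lambda,k},\tag{16}$$
where $\beta$ ranges over finitely supported sequences.

For $\lambda>0$, apply Lemma B.2 to $T(s,\cdot)-S_k$, with $T$ the minimizer in (6). For $\lambda=0$,
$$\Psi(q,\beta)=\sum_y\int\Big(\alpha_ky-\sum_j\beta_j1_{B_j}\Big)^2g_q\,dP_X,$$
and it suffices to approximate $\alpha_k\bar m_{k3}$ by dyadic step functions. This proves (16).

Fix $\delta>0$. Let $\beta^0(s)$ minimize $\bar\Psi(s,\beta)+|\beta|^2/J_0$ over $\mathbb R^{J_0}$. This function is bounded. By (16) and dominated convergence, $\int\bar\Psi(s,\beta^0(s))\,ds<V_{\lambda,k}+\delta$ for large $J_0$.

When $\lambda>0$, the numbers $R_j(\xi_k,s)$, $j\ge1$, are all the joint moments of the bounded cube integrals of $g_{m_{k3}}$ given $\xi_3=s$. They determine the conditional law of $m_{k3}$. When $\lambda=0$, they determine its conditional mean, and $\Psi$ is affine in $q$. In both cases $\beta^0(s)$ is a measurable function of these numbers. We can therefore replace $\beta^0$ by a bounded Lipschitz function of finitely many of them while keeping the strict inequality above.

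For $J\ge J_0$, evaluate this Lipschitz function at the cluster means of the $R_j(\xi_k,\xi_l)$, and use the result as a competitor in (15). Its total penalty is $O(1/J)$. By Lemma B.3, its mean squared distance from $(\beta^0(\xi_l))_l$ vanishes as $K\to\infty$ and then $J\to\infty$. Replacing $m'$ by $m$ costs $O(N^{-1/2})$ in expectation. By the law of large numbers,
$$(K-1)^{-1}\sum_{l\ge3}\Psi(m_{kl},\beta^0(\xi_l))\to\int\bar\Psi(s,\beta^0(s))\,ds .$$
Hence $\limsup_J\limsup_KE(V_{K,J}-V_\lambda)_+\le2\delta$. Since $\delta$ was arbitrary, (13) follows. ∎

## Appendix D. Proof of Theorem 5.4

We use moment matching, which Zeng et al. (2024) apply to treatment effects with many categories. For $l\ge3$ and $t_l\in[1,3/2]$, set
$$\tbinom K2\pi_{2l}=t_l,\qquad\tbinom K2\pi_{1l}=2-t_l,\qquad m_{2l}=1/(2t_l).$$
All other propensities are uniform, and all other winning probabilities are $1/2$. These laws belong to $\mathcal P_K$. The block $\{(1,l),(2,l)\}$ has probability $2/\binom K2$ regardless of $t_l$. Given the block, the law of $(A,Y)$ is affine in $t_l$.

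Fix an integer $r\ge1$. Under two priors, draw the $t_l$ independently, with mass $2^{1-r}\binom rj$ at $1+j/(2r)$. The first prior uses the even $j\in\{0,\dots,r\}$, and the second uses the odd $j$. Their moments agree up to order $r-1$. So the two laws of the data agree on the event that every block has fewer than $r$ comparisons. Their total variation distance is at most
$$K\binom nr\Big(2\Big/\binom K2\Big)^r\le K(2e\lambda_K/r)^r.\tag{17}$$

The two prior means of $m_{2l}$ differ by
$$2^{-r}\sum_{j=0}^r\frac{(-1)^j\binom rj}{1+j/(2r)}=\frac{2^{-r}\,r!\,(2r)^{-r}}{\prod_{j=1}^r\{1+j/(2r)\}}\ge(6e)^{-r}\ge17^{-r}.$$
Let $\tilde m$ be the average of the $m_{2l}$ over $l\ge3$. Consider the BT model in which player 2 exceeds all others by $\sigma^{-1}(\tilde m)$. Its Borda scores match ours up to $O(1/K)$, so Lemma A.2 gives $\phi=\sigma^{-1}(\tilde m)+O(1/K)$. Under the two priors, $\phi$ therefore concentrates within $O_p(K^{-1/2})$ of two points at least $4\cdot17^{-r}$ apart.

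Suppose that (17) tends to zero and $17^{-r}\sqrt K\to\infty$. The test that selects the point nearer to $\tilde\phi$ then has error probabilities summing to at least $1-o(1)$. So $|\tilde\phi-\phi|\ge17^{-r}$ with probability at least $1/2-o(1)$ under one of the priors.

In case (a), $\lambda_K\le4K^{-\delta}$, and any fixed $r>1/\delta$ meets both conditions. In case (b), take $r=\lfloor\delta\log K/\log17\rfloor$. Then $17^{-r}\ge K^{-\delta}$ and $\lambda_K\le4c_\delta\log K$, so (17) tends to zero when $c_\delta$ is small enough. ∎
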